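\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\OO}{\mathcal O}

\begin{document}
\title{The Value and the Cost of the Mechanism\\ in a Dynamic Emulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanistic emulator replaces a slow dynamic model by linear stochastic differential equations, couples their replicas through the noise, and conditions them on $n$ simulations at $N$ time points.
This paper compares it with plain kriging, which interpolates each time point on its own.
The simulations differ in finitely many parameters and share their time points.
The linear model is exponentially stable and analytic in the parameters, with non-degenerate noise and a non-zero scalar output.

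For a Mat\'ern coupling of smoothness at least $1/2$, the mean square error of plain kriging under the mechanistic prior exceeds that of the mechanistic emulator by a factor of at most $1+\OO(h^2)$.
Here $h$ is the fill distance of the design in a fixed ball around the emulated parameter.
The bound is uniform in $N$ and in the time horizon, and its order is attained.
Among the couplings with spectral density proportional to $\exp(-|\omega|^a)$, the factor tends to one for all such linear models if and only if $a<1$, that is, if and only if the coupling is not analytic.
For the squared exponential coupling and long horizons, a single linear reservoir yields a factor that grows factorially with $n$.

For Mat\'ern couplings and a drift that is constant on time steps of bounded length, the mechanistic emulator can be conditioned to accuracy $\delta$ in $\OO(n^3+Nn^2\log^2(1/\delta))$ operations, for every design.
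Kalman smoothing takes $\OO(Nn^3)$.
\end{abstract}

\section{Introduction}

Calibrating or controlling a model of a catchment often takes more simulations than one can afford.
One therefore runs the model for $n$ parameter vectors, records its output at $N$ time points and interpolates between the runs with a Gaussian process, called an {\em emulator}.

The simplest emulators for time series have a {\em separable} covariance, a product of one kernel in time and one in the parameters \cite{rougier,conti,gu}.
They amount to {\em plain kriging}: each time point is interpolated on its own, and always with the same weights.
Reichert et al.\ \cite{reichert} proposed a {\em mechanistic} prior instead, built from a linearization of the model equations.
Albert \cite{albert} solved its time-continuous version explicitly and reduced the emulation step to $\OO(Nn)$ operations.

Two questions remain.
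The first is the {\em cost} of conditioning.
Albert's method inverts a matrix of dimension $Nn$, which he names as its drawback, and the Kalman smoother of \cite{reichert} takes $\OO(Nn^3)$ operations.
Later fast methods rely on separability \cite{lin} or pay for their speed with additional uncertainty \cite{pfoertner}.
The second question is the {\em value} of the mechanism.
It is meant to reduce the number of runs \cite{machac}, yet Carbajal et al.\ \cite{carbajal} found data-driven emulators more accurate in their case studies.
I know of no theorem that says when, or by how much, the mechanism helps.

This paper addresses both questions for runs that differ in finitely many parameters.
The linear model is stable, analytic in the parameters and non-degenerate, as specified in assumption (M) below.
The answers depend on the kernel that couples the replicas.
For Mat\'ern kernels of smoothness at least $1/2$, the mechanism is asymptotically worthless, even if the mechanistic prior is exactly right.
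No emulator, not even one that sees all hidden states of the runs, then reduces the mean square error of plain kriging by more than a factor $1+\OO(h^2)$, where $h$ is the local fill distance of the design (Theorem~\ref{main}).
For these kernels I also prove that the emulator converges to sufficiently regular non-linear simulators uniformly in time (Theorem~\ref{simulator}).
If the drift is piece-wise constant, it can be conditioned at the cost of a separable emulator, up to logarithms (Theorem~\ref{cost}).
For analytic kernels the mechanism can keep its value however dense the design is (Proposition~\ref{poincare}), and for the squared exponential kernel that value can grow factorially with $n$ (Theorem~\ref{factorial}).

The closest theory concerns kriging with a misspecified covariance \cite{steinbook,kirchner}, cokriging that fails to improve on kriging \cite{zhang}, and the screening effect \cite{screening}, from which I take condition (R2) below.
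Here the dependence between the time points changes with the parameters, and the estimates have to be uniform in the number of time points.
The main tool is an orthogonality relation that bounds the value of the mechanism by a commutator (Lemma~\ref{comm}).
That comparable covariances precondition each other on every design was exploited for stationary fields in \cite{filter}.

The assumptions are verified at the end for the linearization of the hydrological model logSPM used in \cite{reichert,albert}.

\section{A Generic Mechanism}

Let $\Theta\subset\RR^d$ be a compact box of parameters.
The {\em mechanistic prior} of \cite{albert} attaches to each $\theta\in\Theta$ a replica
\begin{equation}\label{sde}
d\xi=\big(A(t,\theta)\xi+b(t,\theta)\big)\,dt+C\,dW(t,\theta)\,,\qquad
\xi(0,\theta)=\xi_0(\theta)\,,\qquad y=H(\theta)\xi\,,
\end{equation}
with state $\xi\in\RR^m$ and scalar output $y$.
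A forcing such as rain enters through the time dependence of $A$ and $b$.
The $m$ components of $W$ are independent centered Gaussian fields with covariance $\min(t,t')R(\theta,\theta')$.
The {\em coupling} is
$$
R(\theta,\theta')=\int_{\RR^d}e^{i\omega\cdot(\theta-\theta')}f(\omega)\,d\omega\,,
$$
where $f$ is an even probability density.
Let $\Phi(t,r,\theta)$ be the propagator of $A$ from time $r$ to time $t$.
I call $(A,b,C,H,\xi_0)$ the {\em mechanism} and assume throughout:
\begin{itemize}
\item[(M)] $A$, $b$, $H$ and $\xi_0$ are piece-wise continuous in $t$, real for real $\theta$, and holomorphic on a complex neighborhood $U$ of $\Theta$, with bounds that are uniform in $t\ge0$.
The matrix $C$ is invertible.
For $\theta\in\Theta$, one has $H(\theta)\neq0$ and $\|\Phi(t,r,\theta)\|\le ce^{-\gamma(t-r)}$, with $\gamma>0$.
\end{itemize}
After shrinking $U$ and $\gamma$, Gronwall's inequality extends the bound on $\Phi$ to $U$, and $H^+=H^T/(HH^T)$ is holomorphic and bounded there.
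The prior mean $z(t,\theta)$ of the output is then holomorphic and bounded on $U$, uniformly in $t$.

The {\em design} is a set $X=\{\theta_1,\dots,\theta_n\}\subset\Theta$, observed at times $0=t_0<t_1<\dots<t_N$.
The parameter to be emulated is $\theta_0\in\Theta\setminus X$.
The letter $c$ denotes positive constants that may depend on the mechanism, on $R$ and on $\Theta$.
{\em They never depend on $n$, $X$, $\theta_0$, $N$ or the time points.}

Write $y(\theta),z(\theta)\in\RR^N$ for the values at $t_1,\dots,t_N$, and $\Sigma_\theta$ for the prior covariance matrix of $y(\theta)$.
The {\em mechanistic emulator} $\bar y$ is the conditional mean of $y(\theta_0)$ given $y(\theta_1),\dots,y(\theta_n)$.
Its error covariance is denoted by $\bar\Sigma$.
{\em Plain kriging} is
$$
\hat y=z(\theta_0)+\sum_{\alpha=1}^n w_\alpha\big(y(\theta_\alpha)-z(\theta_\alpha)\big)\,,\qquad
w=R_X^{-1}\big(R(\theta_\alpha,\theta_0)\big)_{\alpha=1}^n\,,
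$$
where $R_X$ is the matrix of $R$ on the design.
Its error covariance under the prior (\ref{sde}) is denoted by $\hat\Sigma$.

Set $\lambda_0=1$ and $\lambda_\alpha=-w_\alpha$, and define
$$
\lambda(u)=\sum_{\alpha=0}^n\lambda_\alpha u(\theta_\alpha)\,,\qquad
\psi=\sum_{\alpha=0}^n\lambda_\alpha R(\cdot,\theta_\alpha)\,,\qquad
\sigma^2=\lambda(\psi)=\psi(\theta_0)>0\,.
$$
The function $\psi$ vanishes on $X$, and $\sigma^2$ is the kriging variance of $R$.
For a function $\varphi$ with values in a real Hilbert space, put
$$
\|\varphi\lambda\|^2=\sum_{\alpha,\beta=0}^n\lambda_\alpha\lambda_\beta R(\theta_\alpha,\theta_\beta)\,\langle\varphi(\theta_\alpha),\varphi(\theta_\beta)\rangle\,.
$$
Finally, for $x\in\RR^N$, define $g_x(\theta)\in L^2(\RR_+;\RR^m)$ by
$$
g_x(\theta)(r)=\sum_{i:\,t_i>r}x_i\big(H(\theta)\Phi(t_i,r,\theta)C\big)^T\,.
$$
Then $x^T(y(\theta)-z(\theta))=\int g_x(\theta)\cdot dW(\cdot,\theta)$ and $x^T\Sigma_\theta x=\|g_x(\theta)\|^2$.

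I begin with an {\em exact decomposition of the error}, valid for every coupling.
Its lower bound is a relative of Oppenheim's inequality for Hadamard products \cite{oppenheim}.
The symbol $\preceq$ denotes the order of positive semi-definite matrices or kernels.

\begin{proposition}\label{exact}
One has $\sigma^2\Sigma_{\theta_0}\preceq\bar\Sigma\preceq\hat\Sigma$ and
\begin{equation}\label{excess}
x^T\hat\Sigma x=\sigma^2x^T\Sigma_{\theta_0}x+\big\|\big(g_x-g_x(\theta_0)\big)\lambda\big\|^2\,.
\end{equation}
The lower bound $\sigma^2\Sigma_{\theta_0}$ holds for the mean square error matrix of every predictor that is a function of the noise paths $W(\cdot,\theta_1),\dots,W(\cdot,\theta_n)$.
\end{proposition}

\begin{proof}
Since $\psi$ vanishes on $X$, the process $W^\perp=\sigma^{-1}\sum_{\alpha=0}^n\lambda_\alpha W(\cdot,\theta_\alpha)$ is a standard Brownian motion independent of these paths.
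Given the paths, the only random term in $x^Ty(\theta_0)$ is $\sigma\int g_x(\theta_0)\cdot dW^\perp$.
This proves the lower bound.
The inequality $\bar\Sigma\preceq\hat\Sigma$ is the optimality of the conditional mean.
Finally,
$$
x^T(y(\theta_0)-\hat y)=\sigma\int g_x(\theta_0)\cdot dW^\perp+\sum_{\alpha=1}^n\lambda_\alpha\int\big(g_x(\theta_\alpha)-g_x(\theta_0)\big)\cdot dW(\cdot,\theta_\alpha)\,,
$$
and the two terms are independent.
\end{proof}

To estimate the last term of (\ref{excess}), I use two {\em conditions on the coupling}:
\begin{itemize}
\item[(R1)] $f$ is continuous and positive, and $f(\omega+v)\le ce^{c|v|^a}f(\omega)$ for some $a\in(0,1)$ and all $\omega,v$.
\item[(R2)] For every $v$, $f(\omega+v)/f(\omega)\to1$ as $|\omega|\to\infty$.
\end{itemize}
Both hold for $f\propto\exp(-|\omega|^a)$ with $a<1$.
Both hold for the {\em Mat\'ern coupling} of smoothness $\nu$, which has $f\propto\langle\omega\rangle^{-2s}$, where $s=\nu+d/2$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.
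The case $\nu=1/2$ is $R=\exp(-|\theta-\theta'|)$.
Products of one-dimensional Mat\'ern kernels satisfy (R1).

The reproducing kernel Hilbert space $\HH$ of $R$ consists of the functions
$$
u(\theta)=\int\tilde u(\omega)e^{-i\omega\cdot\theta}f(\omega)\,d\omega\,,\qquad
\|u\|^2=\|\tilde u\|_f^2:=\int|\tilde u|^2f\,d\omega\,.
$$
Their restrictions to $\Theta$, with the quotient norm, form the space $\HH_\Theta$.
One has $\lambda(u)=\langle u,\psi\rangle$ and $\|\psi\|=\sigma$, and $\tilde\psi$ is the function
$$
\ell(\omega)=\sum_{\alpha=0}^n\lambda_\alpha e^{i\omega\cdot\theta_\alpha}\,.
$$

Assume (R1) and fix $a'\in(a,1)$.
Call a function $\varphi(\theta)=\int\hat\varphi(v)e^{iv\cdot\theta}dv$ with values in a real Hilbert space {\em admissible} if $[\varphi]:=\sup_v e^{|v|^{a'}}|\hat\varphi(v)|$ is finite.
Cut-off functions of any Gevrey order between $1$ and $1/a'$ exist and are admissible \cite[Chapter~1]{rodino}.
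Fix one of them, $\chi_0$, that equals one on $\Theta$ and has compact support in $U\cap\RR^d$.
By Cauchy's estimates, multiplication by a bounded holomorphic function preserves its Gevrey bounds up to constants.
Hence
\begin{equation}\label{cutoff}
[\chi_0\varphi]\le c\sup_U|\varphi|\qquad\text{for $\varphi$ holomorphic on $U$ and real for real $\theta$.}
\end{equation}
Let $M_\varphi$ denote multiplication by $\varphi$ on $\HH$, and $M_\varphi^*$ its adjoint.
For vector-valued $\varphi$, both are taken component by component.
Define
$$
D(\omega,v)=\frac{|f(\omega)-f(\omega-v)|}{\sqrt{f(\omega)f(\omega-v)}}\,,\qquad
S(u)=\int e^{-|v|^{a'}}\,\|\tilde u\,D(\cdot,v)\|_f\,dv\,.
$$

\begin{lemma}\label{comm}
Assume (R1) and let $\varphi$ be admissible.
\begin{itemize}
\item[(a)] $\|M_\varphi u\|\le c[\varphi]\|u\|$, and the function $e^{iv\cdot\theta}\varphi(\theta)$ has norm at most $ce^{c|v|^a}[\varphi]$ in $\HH$.
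\item[(b)] $\|(M_\varphi-M_\varphi^*)u\|\le[\varphi]\,S(u)$.
\item[(c)] If $\varphi(\theta_0)=0$, then $\|\varphi\lambda\|\le[\varphi]\,S(\psi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\hat\varphi(-v)=\overline{\hat\varphi(v)}$, the operators $M_\varphi$ and $M_\varphi^*$ send $\tilde u$ to
$$
\int\hat\varphi(v)\,\tilde u(\omega+v)\frac{f(\omega+v)}{f(\omega)}\,dv
\qquad\text{and}\qquad
\int\hat\varphi(v)\,\tilde u(\omega+v)\,dv\,,
$$
respectively.
Apply Minkowski's inequality in $v$ and substitute $\omega\to\omega-v$.
This gives (b) and, with (R1), the first bound of (a).
The squared norm of $e^{iv\cdot\theta}\varphi$ is $\int|\hat\varphi(\omega)|^2f(\omega+v)^{-1}d\omega$, and (R1) implies $f(\omega+v)^{-1}\le ce^{c|\omega|^a+c|v|^a}$.
This gives the second bound.

For (c), note that $M_\varphi^*\psi=\sum_\alpha\lambda_\alpha\varphi(\theta_\alpha)R(\cdot,\theta_\alpha)$ has norm $\|\varphi\lambda\|$.
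Moreover,
$$
\langle M_\varphi\psi,M_\varphi^*\psi\rangle=\sum_{\alpha=0}^n\lambda_\alpha|\varphi(\theta_\alpha)|^2\,\psi(\theta_\alpha)=0\,,
$$
because $\varphi$ vanishes at $\theta_0$ and $\psi$ vanishes at the other points.
By Pythagoras, $\|M_\varphi^*\psi\|\le\|(M_\varphi-M_\varphi^*)\psi\|$, and (b) applies.
\end{proof}

Next, I compare the covariance function $\Sigma$ of $y(t,\theta)$ with a {\em separable covariance}.
Let
$$
K(t,t')=\int_0^{\min(t,t')}e^{-(t-r)}e^{-(t'-r)}\,dr
$$
be the covariance of an Ornstein--Uhlenbeck process started at zero.

\begin{proposition}\label{equiv}
Assume (M) and (R1).
Then $c^{-1}K\otimes R\preceq\Sigma\preceq c\,K\otimes R$ as kernels on $\RR_+\times\Theta$.
Moreover,
\begin{equation}\label{gbound}
\sup_{\theta\in U}\|g_x(\theta)\|^2\le c\,x^T\Sigma_{\theta_0}x\,.
\end{equation}
\end{proposition}

\begin{proof}
The kernel $K\otimes R$ reproduces the space $V$ of functions $y:\RR_+\to\HH_\Theta$ with $y(0)=0$ and finite norm
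$$
\|y\|_V^2=\|\dot y+y\|_{L^2}^2=\|\dot y\|_{L^2}^2+\|y\|_{L^2}^2\,.
$$
For $u\in L^2(\RR_+;\HH_\Theta^m)$, put
\begin{equation}\label{G}
\xi_u(t,\theta)=\int_0^t\Phi(t,r,\theta)Cu(r,\theta)\,dr\,,\qquad \GG u=H\xi_u\,.
\end{equation}
By (\ref{cutoff}) and Lemma~\ref{comm}(a), the entries of $A(t,\cdot)$, $H$ and $H^+$ are multipliers of $\HH_\Theta$ of norm at most $c$.
Those of $\Phi(t,r,\cdot)$ have norm at most $ce^{-\gamma(t-r)}$.
Young's inequality gives $\|\xi_u\|_{L^2}\le c\|u\|_{L^2}$.
Since $\dot\xi_u=A\xi_u+Cu$, the operator $\GG$ is bounded into $V$.
It has the bounded right inverse
$$
y\longmapsto C^{-1}\big(H^+\dot y-AH^+y\big)\,.
$$
A finite linear combination $L$ of point evaluations has variance $\sup_{\|u\|_{L^2}\le1}L(\GG u)^2$ under $\Sigma$, and $\sup_{\|y\|_V\le1}L(y)^2$ under $K\otimes R$.
This proves the first claim.

For a fixed $\theta\in U$, the same estimate shows that (\ref{G}) is bounded from $L^2(\RR_+;\mathbb C^m)$ to the space reproduced by $K$, uniformly in $\theta$.
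Therefore $\|g_x(\theta)\|^2\le c\sum_{i,j}x_ix_jK(t_i,t_j)$.
By the first claim, this is at most $c\,x^T\Sigma_{\theta_0}x$.
\end{proof}

The {\em value of the mechanism} is now controlled by the number
$$
\eta=\frac1\sigma\Big(S(\psi)+\int e^{-|v|^{a'}}|\ell(v)|\,dv\Big)\,,
$$
which depends on $R$, $X$ and $\theta_0$, but not on the mechanism or the time points.
Indeed, for $\varphi$ as in (\ref{cutoff}), Lemma~\ref{comm}(c) and the identity $\lambda(\varphi)=\int\widehat{\chi_0\varphi}\,\ell\,dv$ give
\begin{equation}\label{key}
\big\|\big(\varphi-\varphi(\theta_0)\big)\lambda\big\|+|\lambda(\varphi)|\le c\,\eta\,\sigma\sup_U|\varphi|\,.
\end{equation}
The {\em fill distance} of $X$ in a set is the largest distance from a point of that set to $X$.

\begin{theorem}\label{main}
Assume (M) and (R1). Then
\begin{equation}\label{sandwich}
\sigma^2\Sigma_{\theta_0}\preceq\bar\Sigma\preceq\hat\Sigma\preceq(1+c\eta^2)\,\sigma^2\Sigma_{\theta_0}\,.
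\end{equation}
For $t_i\ge1$, even the predictor $\sum_{\alpha=1}^nw_\alpha y(t_i,\theta_\alpha)$, which also ignores the prior mean, has mean square error at most $(1+c\eta^2)\bar\Sigma_{ii}$.
The number $\eta$ has the following properties.
\begin{itemize}
\item[(a)] $\eta\le c$ for every design.
\item[(b)] If (R2) holds, then $\eta\to0$, uniformly in $\theta_0$, as the fill distance of $X$ in $\Theta$ tends to zero.
\item[(c)] Let $R$ be a Mat\'ern coupling with $\nu\ge1/2$, and fix $r_0>0$.
If $X$ has fill distance $h$ in the ball of radius $r_0$ around $\theta_0$, then $\eta\le ch$, where $c$ also depends on $r_0$.
\end{itemize}
\end{theorem}

No separation of the design points is required.

\begin{proof}
The function $g_x$ is holomorphic on $U$.
Insert (\ref{key}) and (\ref{gbound}) into (\ref{excess}) to obtain (\ref{sandwich}).
Ignoring the prior mean adds the squared bias $\lambda(z(t_i,\cdot))^2\le c\eta^2\sigma^2$.
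For $t_i\ge1$, Propositions~\ref{exact} and~\ref{equiv} give $\sigma^2\le c\bar\Sigma_{ii}$, and the second claim follows.

(a) Condition (R1) gives $D(\omega,v)\le ce^{c|v|^a}$.
Since $\ell(v)=\langle\chi_0e^{iv\cdot\theta},\psi\rangle$, Lemma~\ref{comm}(a) then yields
\begin{equation}\label{dominate}
\|\ell D(\cdot,v)\|_f+|\ell(v)|\le c\,\sigma e^{c|v|^a}\,.
\end{equation}
The right side is integrable against $e^{-|v|^{a'}}$.

(b) Take any sequence of designs whose fill distances tend to zero, and any sequence of targets.
The unit ball of $\HH$ is equicontinuous and $\psi$ vanishes on $X$.
Hence $\langle\psi/\sigma,R(\cdot,\theta)\rangle=\psi(\theta)/\sigma\to0$ for every $\theta\in\Theta$.
The unit vectors $\psi/\sigma$ lie in the closed span of these functions $R(\cdot,\theta)$, so they tend to zero weakly.
Thus $\ell/\sigma\to0$ pointwise, and by (\ref{dominate}) the convergence is bounded on compact sets.
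For fixed $v$ and any $L>0$,
$$
\sigma^{-2}\|\ell D(\cdot,v)\|_f^2\le\sup_{|\omega|>L}D(\omega,v)^2+ce^{c|v|^a}\int_{|\omega|\le L}\sigma^{-2}|\ell|^2f\,d\omega\,.
$$
The second term tends to zero along the sequence, and the first is small for large $L$ by (R2).
Dominated convergence in $v$, justified by (\ref{dominate}), gives $\eta\to0$.

(c) Now $\HH$ is the Sobolev space of order $s\ge1$.
Write $\|u\|_k=\|\langle\omega\rangle^{k-s}\tilde u\|_f$ for the Sobolev norm of order $k$.
The numbers $\langle\omega\rangle$ and $\langle\omega-v\rangle$ differ by at most $|v|$, and their ratio is at most $1+|v|$.
The mean value theorem therefore gives
$$
D(\omega,v)=\frac{\big|\langle\omega\rangle^{2s}-\langle\omega-v\rangle^{2s}\big|}{\langle\omega\rangle^s\langle\omega-v\rangle^s}\le c\,\frac{\langle v\rangle^{s+1}}{\langle\omega\rangle}\,,
$$
so that $S(u)\le c\|u\|_{s-1}$.
Also, $|\ell(v)|\le\|\chi_0e^{iv\cdot\theta}\|_{s+1}\|\psi\|_{s-1}\le c\langle v\rangle^{s+1}\|\psi\|_{s-1}$.
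It remains to show that $\|\psi\|_{s-1}\le ch\sigma$.

The design is dense only in the ball $B$ around $\theta_0$, so I first control $\psi$ outside $B$ by an argument of Caccioppoli type.
Take admissible cut-offs $\chi$ and $\chi'$, translates by $\theta_0$ of fixed functions, such that $\chi(\theta_0)=1$, $\chi'=1$ on the support of $\chi$, and $\chi'$ is supported in $B$.
Put
$$
\psi_1=\chi'\psi\,,\qquad\psi_2=(1-\chi')\psi\,,\qquad u=(1-\chi)\psi\,,\qquad u_1=(1-\chi)\psi_1\,.
$$
Then $u=u_1+\psi_2$ and $\psi_2=(1-\chi')u$.
The operator $T=M_\chi-M_\chi^*$ is skew-adjoint, and by Lemma~\ref{comm}(b) it is bounded from the norm $\|\cdot\|_{s-1}$ to the norm $\|\cdot\|_s$.
The function $(1-\chi)u$ vanishes on $X$ and at $\theta_0$, so it is orthogonal to $\psi$.
Using $\langle T\psi_2,\psi_2\rangle=0$, one finds
\begin{align*}
\|u\|_s^2&=\langle(1-\chi)\psi,u\rangle-\langle\psi,(1-\chi)u\rangle=-\langle T\psi,u\rangle\\
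&=-\langle T\psi_1,u\rangle+\langle\psi_2,Tu_1\rangle\le c\,\|\psi_1\|_{s-1}\|u\|_s\,.
\end{align*}
Since $\psi=\chi\psi_1+u$, it follows that $\|\psi\|_{s-1}\le c\|\psi_1\|_{s-1}$.

The sampling inequality of \cite{arcangeli} states that, for real $s>d/2$, a function in $H^s(B)$ whose zeros have a sufficiently small fill distance $h'$ in $B$ has $L^2(B)$ norm at most $c(h')^s$ times its $H^s(B)$ norm.
It applies to $\psi_1$, which is supported in $B$ and vanishes on $X$, with $h'\le2h$.
By H\"older's inequality,
$$
\|\psi_1\|_{s-1}\le\|\psi_1\|_0^{1/s}\|\psi_1\|_s^{1-1/s}\le ch\|\psi_1\|_s\le ch\sigma\,.
$$
If $h$ is not small, (c) follows from (a).
\end{proof}

Theorem~\ref{main} also identifies the {\em error bars} of the emulator.
Up to the factor $1+c\eta^2$, they are those of a single unconditioned replica, scaled by the kriging variance.

So far, errors were averaged over the prior.
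Now consider a {\em deterministic non-linear simulator}
$$
\dot\xi=F(\xi,t,\theta)\,,\qquad\xi(0,\theta)=\xi_0(\theta)\,,\qquad y=H(\theta)\xi\,,
$$
and feed its outputs to both emulators.
The part of the dynamics that the noise stands for is
$$
u(t,\theta)=C^{-1}\big(F(\xi(t,\theta),t,\theta)-A(t,\theta)\xi(t,\theta)-b(t,\theta)\big)\,.
$$

\begin{theorem}\label{simulator}
Assume (M) and (R1), and let $u(t,\cdot)$ have norm at most $B_0$ in $\HH_\Theta^m$ for all $t\le t_N$. Then
$$
\max_i|\bar y_i-y(t_i,\theta_0)|\le cB_0\sigma\,,\qquad
\max_i|\bar y_i-\hat y_i|\le cB_0\eta\sigma\,.
$$
\end{theorem}

By (\ref{cutoff}) and Lemma~\ref{comm}(a), the hypothesis holds, for instance, if $u(t,\cdot)$ is holomorphic and uniformly bounded on $U$.
Since $\sigma\to0$ as the design fills $\Theta$, the emulator then converges uniformly in time.

\begin{proof}
Set $u=0$ after $t_N$.
Up to $t_N$ one has $y=z+\GG u$.
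The conditional mean is $z+\GG\Pi u$, where $\Pi$ is the orthogonal projection of $L^2(\RR_+;\HH_\Theta^m)$ onto the span of the representers of the functionals $u\mapsto(\GG u)(t_j,\theta_\alpha)$, $\alpha\ge1$.

I first show that $\Pi$ acts locally in time, using exponential weights as in \cite{combes}.
Fix $i$, let $\rho(t)=e^{-\kappa|t-t_i|}$ with $\kappa\le\gamma/2$, and put
$$
e=u-\Pi u\,,\qquad e'=\rho^2e+2\rho\dot\rho\,C^{-1}\xi_e\,.
$$
Then $\xi_{e'}=\rho^2\xi_e$.
Hence $\GG e'$, like $\GG e$, vanishes at all data points.
This means that $\Pi e'=0$, and so $\langle e,e'\rangle=\langle u,e'\rangle$.
Young's inequality gives $\|\rho\xi_e\|_{L^2}\le c\|\rho e\|_{L^2}$, with $c$ independent of $\kappa$.
For a small fixed $\kappa$, therefore, $\|e'/\rho-\rho e\|_{L^2}\le\frac12\|\rho e\|_{L^2}$, and
$$
\tfrac12\|\rho e\|_{L^2}^2\le\langle e,e'\rangle=\langle u,e'\rangle\le\tfrac32\|\rho u\|_{L^2}\|\rho e\|_{L^2}\,.
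$$
Thus $\|\rho\,\Pi u\|_{L^2}\le4\|\rho u\|_{L^2}\le cB_0$.

Let $\varphi_r(\theta)=H(\theta)\Phi(t_i,r,\theta)C$.
Since the conditional mean interpolates the data,
$$
\bar y_i-\hat y_i=\int_0^{t_i}\lambda\big(\varphi_r\,(\Pi u)(r,\cdot)\big)\,dr\,.
$$
The components of $(\Pi u)(r,\cdot)$ are combinations of $R(\cdot,\theta_1),\dots,R(\cdot,\theta_n)$, which $\lambda$ annihilates.
So $\varphi_r$ may be replaced by $\varphi_r-\varphi_r(\theta_0)$, and (\ref{key}) gives
$$
|\bar y_i-\hat y_i|\le c\eta\sigma\int_0^{t_i}e^{-\gamma(t_i-r)}\|(\Pi u)(r,\cdot)\|\,dr\le c\eta\sigma\|\rho\,\Pi u\|_{L^2}\le cB_0\eta\sigma\,.
$$
Finally, $|y(t_i,\theta_0)-\hat y_i|=|\lambda((\GG u)(t_i,\cdot))|\le cB_0\sigma$, and $\eta\le c$.
\end{proof}

I turn to the {\em cost of conditioning}, for the piece-wise constant drift considered in \cite{albert}.
Let $\Sigma_X$ be the covariance matrix of the $Nn$ data, and let $Y$ be the vector of the data minus their prior means.
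Conditioning means computing $\Sigma_X^{-1}Y$.
The recursions of \cite{albert} then emulate a time series in $\OO(Nn)$ operations.
I count exact arithmetic operations, with $m$ and $d$ fixed.
Evaluating the coefficients, the coupling or an $m\times m$ matrix exponential costs $\OO(1)$, and Gauss quadrature rules are taken as tabulated.

\begin{theorem}\label{cost}
Assume (M) and (R1).
Let $A$ be constant in time on each interval $(t_{i-1},t_i)$, and let these intervals have length at most one.
Suppose that $R_X$ and $R_X^{-1}$ can be applied to a vector in $\tau\ge n$ operations.
Then, for $0<\delta<1/2$, the vector $\Sigma_X^{-1}Y$ can be computed with relative error $\delta$, in the norm defined by $\Sigma_X$, in
$$
\OO\big(N\tau\log^2(1/\delta)\big)
$$
operations.
In particular, $\OO(n^3+Nn^2\log^2(1/\delta))$ operations suffice for every design.
\end{theorem}

\begin{proof}
Write $A_{i\alpha}$ for the drift matrix of replica $\alpha$ on step $i$, and $\Delta_i=t_i-t_{i-1}$.
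The noise increments of different steps are independent.
Those of step $i$ have the covariance matrix $Q_i$ with blocks
$$
Q_i^{\alpha\beta}=R(\theta_\alpha,\theta_\beta)\int_0^{\Delta_i}e^{rA_{i\alpha}}CC^Te^{rA_{i\beta}^T}\,dr\,.
$$
Thus $\Sigma_X=P\operatorname{diag}(Q_i)P^T$, where $P$ maps increments to outputs.
It acts on each replica separately by a one-step recursion, so $P$ and $P^T$ can be applied in $\OO(Nn)$ operations.

Replace the integral by the Gauss rule with $q$ nodes, and call the resulting matrices $Q_i'$ and $\Sigma_X'$.
Each node contributes a positive multiple of $E(R_X\otimes I_m)E^T$, with $E=\operatorname{diag}_\alpha(e^{rA_{i\alpha}}C)$.
Hence $\Sigma_X'$ can be applied in $\OO(qN\tau)$ operations.

Since $R_X$ may be arbitrarily ill-conditioned, the quadrature error has to be bounded relative to $Q_i$.
Given $v=(v_\alpha)$, put $\mu=\sum_\alpha v_\alpha R(\cdot,\theta_\alpha)\in\HH_\Theta^m$.
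Let $\mathcal A$ be multiplication by the drift of step $i$ on $\HH_\Theta^m$.
Its norm is at most $c$, and its adjoint replaces $v_\alpha$ by $A_{i\alpha}^Tv_\alpha$.
Therefore
$$
v^TQ_iv=\int_0^{\Delta_i}\vartheta(r)\,dr\,,\qquad\vartheta(r)=\|C^Te^{r\mathcal A^*}\mu\|^2\,.
$$
On $[0,1]$ one has $\vartheta\ge\|\mu\|^2/c$ and $|\vartheta^{(k)}|\le c^{k+1}\|\mu\|^2$.
The Gauss rule has positive weights and is exact in degree $2q-1$.
By Taylor's theorem, its relative error is at most $c^{2q+2}/(2q)!$.
Some $q=\OO(\log(1/\delta))$ thus gives $(1-\delta/4)Q_i\preceq Q_i'\preceq(1+\delta/4)Q_i$.
The same inequalities follow for $\Sigma_X$ and $\Sigma_X'$, so $(\Sigma_X')^{-1}Y$ has relative error at most $\delta/3$.

Compute this vector by conjugate gradients with the preconditioner $K_N\otimes R_X$, where $K_N=(K(t_i,t_j))_{i,j=1}^N$.
By Proposition~\ref{equiv}, the preconditioned matrix has condition number at most $c$, so $\OO(\log(1/\delta))$ iterations suffice.
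The matrix $K_N^{-1}$ is tridiagonal, because the Ornstein--Uhlenbeck process is Markov.
Inverting the preconditioner on a vector therefore costs $\OO(N\tau)$.
Finally, one Cholesky factorization of $R_X$ gives $\tau=\OO(n^2)$.
\end{proof}

For a product of one-dimensional exponential kernels on a Cartesian grid, $R_X^{-1}$ is a Kronecker product of tridiagonal matrices.
Then $\tau=\OO(n)$, and the cost is linear in the number of data.

\section{Analytic Couplings}

Condition (R1) excludes couplings that are real-analytic.
Two special mechanisms show that the behavior really changes there.

In the first, the parameters enter through the {\em output} only.
Let $\Theta=[-1,1]^d$ and, for $j=1,\dots,d$, take
\begin{equation}\label{gain}
m=1\,,\qquad A=-1\,,\qquad C=1\,,\qquad H(\theta)=2+\theta^{(j)}\,,
\end{equation}
where $\theta^{(j)}$ is the $j$th coordinate.
Kriging $(y-z)/H$ attains the lower bound of Proposition~\ref{exact}, so $\bar\Sigma=\sigma^2\Sigma_{\theta_0}$.
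With $\ell_0(\omega)=e^{-i\omega\cdot\theta_0}\ell(\omega)$, eq.~(\ref{excess}) becomes
\begin{equation}\label{dirichlet}
\hat\Sigma=(1+\varepsilon_j)\bar\Sigma\,,\qquad
\varepsilon_j=\frac{\|(\theta^{(j)}-\theta_0^{(j)})\lambda\|^2}{\sigma^2H(\theta_0)^2}=\frac{\|\partial_j\ell_0\|_f^2}{\sigma^2H(\theta_0)^2}\,.
\end{equation}

This shows, first, that {\em the order $h^2$ in Theorem~\ref{main} is attained}.
Let $d=1$, $R=e^{-|\theta-\theta'|}$ and $\theta_0=0$, and let $X$ consist of the odd multiples of $h$ in $\Theta$.
By the Markov property, only the points $\pm h$ carry weight, namely $1/(2\cosh h)$ each, and $\sigma^2=\tanh h$.
Hence
$$
\varepsilon_1=\frac{h^2(1-e^{-2h})}{8\cosh^2h\,\tanh h}=\frac{h^2}{4}\,(1+\OO(h))\,.
$$

Second, (\ref{dirichlet}) expresses the value of the mechanism as a Dirichlet form of the spectral density.
Recall that $f$ satisfies a {\em Poincar\'e inequality} with constant $c_P$ if $\operatorname{Var}_f(g)\le c_P\|\nabla g\|_f^2$ for all bounded smooth $g$.
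Every log-concave density does so, for some finite $c_P$ \cite{bobkov}.

\begin{proposition}\label{poincare}
If $f$ satisfies a Poincar\'e inequality, then the mechanisms (\ref{gain}) satisfy
$$
\sum_{j=1}^d\varepsilon_j\ge\frac{1-\sigma^2}{9c_P}
$$
for every design.
Consequently, for $f\propto\exp(-|\omega|^a)$ with $a>0$, the following are equivalent:
\begin{itemize}
\item[(i)] For every mechanism satisfying (M), the ratios $\hat\Sigma_{ii}/\bar\Sigma_{ii}$ tend to one as the fill distance of the design in $\Theta$ tends to zero.
\item[(ii)] $a<1$.
\end{itemize}
\end{proposition}

\begin{proof}
One has $\|\ell_0\|_f^2=\sigma^2$ and $\int\ell_0f\,d\omega=\psi(\theta_0)=\sigma^2$.
The variance of $\ell_0$ is thus $\sigma^2-\sigma^4$.
Apply the Poincar\'e inequality to its real and imaginary parts, and use (\ref{dirichlet}) and $H\le3$.
For $a\ge1$ the density is log-concave, and $\sigma\to0$, so (i) fails for at least one $j$.
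For $a<1$, Theorem~\ref{main}(b) gives (i).
\end{proof}

In this family, $a\ge1$ is exactly the condition for $f$ to have an exponential moment, that is, for $R$ to be analytic.

The second mechanism is the {\em linear reservoir}, whose parameter enters through the drift.
With the squared exponential coupling, its value is unbounded.

\begin{theorem}\label{factorial}
Let $d=m=1$, $\Theta=[1,2]$, $A=-\theta$, $C=H=1$, $t_i=i$ and $R=\exp(-(\theta-\theta')^2/2)$.
Let $v_N$ be the smallest mean square error with which $y(t_N,\theta_0)$ can be predicted from the simultaneous outputs $y(t_N,\theta_1),\dots,y(t_N,\theta_n)$.
Then, for every design,
$$
\liminf_{N\to\infty}\frac{v_N}{\bar\Sigma_{NN}}\ge\frac{n!}{12\cdot64^n}\,.
$$
\end{theorem}

Plain kriging has error at least $v_N$, whichever kernel its weights are computed from.

\begin{proof}
Subtract the prior mean and put $p=\prod_{\alpha=1}^n(\theta_0-\theta_\alpha)$.
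The increments $\zeta_i(\theta)=y(i,\theta)-e^{-\theta}y(i-1,\theta)$ are independent for different $i$, and they are known on the design.
Their covariance in $\theta$ is the Gram kernel of the functions $e^{(\mathrm i\omega-r)\theta}$, where $r$ is uniform on $[0,1]$ and $\omega$ is standard normal.
Their $n$th derivatives in $\theta$ therefore have variance at most
$$
\mathbb E(1+\omega^2)^n\le4^nn!\;\mathbb E\,e^{(1+\omega^2)/4}\le2\cdot4^nn!\,.
$$
Interpolate $\zeta_i$ on $X$ by a polynomial of degree $n-1$.
The error at $\theta_0$ is $p$ times a divided difference of order $n$, which is an average of $\zeta_i^{(n)}/n!$.
Its variance is at most $2\cdot4^np^2/n!$.
Summing the interpolated increments with the weights $e^{-\theta_0(N-i)}$ gives a predictor of $y(N,\theta_0)$, whence
$$
\bar\Sigma_{NN}\le\frac{2\cdot4^np^2}{(1-e^{-2})\,n!}\le\frac{3\cdot4^np^2}{n!}\,.
$$

As $N\to\infty$, the covariance of $y(N,\cdot)$ tends to the strictly positive definite kernel $R(\theta,\theta')/(\theta+\theta')$, and $v_N$ tends to its kriging variance.
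Since $R(\theta,\theta')\succeq R(\theta,\theta_0)R(\theta',\theta_0)$, the Schur product theorem shows that this kernel dominates $R(\theta,\theta_0)R(\theta',\theta_0)/(\theta+\theta')$.
The factors in the numerator are non-zero and equal one at $\theta_0$, so they do not affect the kriging variance.
Cauchy's determinant formula gives
$$
\lim_{N\to\infty}v_N\ge\frac1{2\theta_0}\prod_{\alpha=1}^n\Big(\frac{\theta_0-\theta_\alpha}{\theta_0+\theta_\alpha}\Big)^2\ge\frac{p^2}{4\cdot16^n}\,.
$$
Dividing the two bounds proves the claim.
\end{proof}

\section{Hydrological Application}

The model logSPM \cite{kuczera} has three storages, for soil, ground-water and river, and eight parameters.
In the linearization used in \cite{albert},
$$
A=\begin{pmatrix}
-a_{sat}(i_{rain}+q_{lat,max}+q_{gw,max})-a_{et}i_{pet}&0&0\\
a_{sat}q_{gw,max}&-k_{bf}-k_{dp}&0\\
a_{sat}(i_{rain}+q_{lat,max})&k_{bf}&-k_r
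\end{pmatrix},
$$
with $b=(i_{rain},0,0)^T$ and $H=(0,0,A_Wk_r)$, where $A_W>0$ is the area of the watershed.
Rain $i_{rain}(t)$ and potential evapotranspiration $i_{pet}(t)$ are common to all runs.
The slopes $a_{sat}$ and $a_{et}$ are positive analytic functions of the parameters.

Let $\Theta$ be a compact box of positive parameters.
Let both forcings be bounded, non-negative and constant on each time step, and choose the time unit so that the steps have length at most one.
Then $A$ is bounded and triangular, and its diagonal entries are at most $-\gamma_0$ for some $\gamma_0>0$.
Solving row by row gives $\|\Phi(t,r,\theta)\|\le c(1+t-r)^2e^{-\gamma_0(t-r)}$.
The matrix $C$ of \cite{albert} is diagonal, with entries proportional to the initial storages, and is invertible if these are positive.
Thus (M) holds.

In the covariance formulas of \cite{albert}, the coupling is $\exp(-\operatorname{dist}(\theta,\theta'))$.
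With the Euclidean distance, this is the Mat\'ern coupling with $\nu=1/2$, so Theorems~\ref{main} and~\ref{cost} apply.
Their constants are uniform over all rain records of bounded intensity, however long.
If the squared distance is used instead, the coupling is squared exponential, and these theorems do not apply.

\section{Conclusions}

For the mechanisms considered here, the coupling decides whether the mechanism can have a lasting value.
Under (R1), the mechanistic covariance improves the mean square error by at most a constant factor.
With piece-wise constant drift, conditioning it costs only logarithmically more than conditioning a separable one.
If (R2) holds as well, the improvement disappears as the design fills the parameter box.
For Mat\'ern couplings with $\nu\ge1/2$, it does so at the rate $h^2$ in the interior.
For analytic couplings, the improvement can persist and even grow factorially.

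These statements have limits.
The constants are not explicit and depend on the number of parameters.
For a design as sparse as the $50$ runs in eight dimensions of \cite{albert}, the constant factor may be substantial.
The factor $1+\OO(h^2)$ concerns errors averaged over the prior.
For an individual simulator, Theorem~\ref{simulator} bounds the difference between the two emulators, not the ratio of their errors.
The results for analytic couplings concern particular mechanisms.
Finally, I have not treated couplings that vary in time, which arise when every run has its own arbitrary forcing.

\end{document}
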